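# Distributional Effects in Censored Quantile Regressions with a Rough Heteroskedastic First Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

In a censored quantile model with an endogenous regressor, the control variable is built from the location and scale of that regressor given the instruments. Wang (2026) derives a root-$n$ Gaussian limit for the quantile coefficients under three conditions: the control variable is estimated faster than $n^{-1/4}$, its estimator is asymptotically linear, and some upper quantile is never censored.

This paper obtains such a limit without these conditions, at the price of more smoothness in the outcome equation. If the specified first-stage error density solves no linear differential equation with polynomial coefficients, any first-stage estimator with any polynomial uniform rate suffices. The logistic density qualifies, while for the normal density the conclusion is false. When location and scale are $s$-Hölder functions of $d$ variables, root-$n$ estimation is possible for every $s>0$ under logistic errors. Under normal errors it is possible for $s>d/4$ and impossible, in the minimax sense, for $s<d/4$. The $n^{-1/4}$ condition corresponds to $s>d/2$.

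**Key words:** censored quantile regression, control function, heteroskedasticity, higher-order bias correction, minimax lower bound

**JEL code:** C13, C14, C34, C36

## 1 Introduction

Quantile coefficients describe how the effect of a regressor changes along the distribution of an outcome. When the outcome is censored and a continuous regressor is endogenous, they can be recovered by conditioning on a control variable. With a heteroskedastic first stage, this variable is the standardized residual of the endogenous regressor. It depends on two unknown functions of all the instruments and covariates, and these may be estimable only slowly.

Powell (1986) introduced censored regression quantiles, and Lee (2007) developed a control function estimator for uncensored quantile regression. Blundell and Powell (2007) and Chernozhukov, Fernández-Val and Kowalski (2015) treated censoring and endogeneity together. The closest work is Wang (2026), which combines a location-scale first stage, an unknown control function and the sequential method of Chen (2018). Its main result (Theorems 4 and 5) is a uniform linear representation and a Gaussian process limit for the coefficients.

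Assumption A4 of that paper requires an asymptotically linear estimator of the control variable with uniform error $o_p(n^{-1/4})$. The optimal uniform rate for an $s$-Hölder regression function of $d$ variables is $(\ln n/n)^{s/(2s+d)}$ (Stone, 1982), which is fast enough only if $s>d/2$. The general theory of generated regressors and its debiased versions also rest on first-order expansions in the first stage; see Hahn and Ridder (2013), Mammen, Rothe and Schienle (2016), Escanciano and Pérez-Izquierdo (2026) and Escanciano and Gazzei (2026).

This paper shows that the requirement can be weakened, by an amount that depends on the law of the first-stage error.

| First-stage error | Requirement on the first stage | Result |
|---|---|---|
| Specified, such as logistic or extreme value | Any estimator with rate $n^{-a}$, $a>0$; hence any $s>0$ | Theorem 2 |
| Any smooth law, possibly unspecified | $s>(1+1/K)d/4$ if the outcome equation has $K+1$ derivatives | Theorem 5 |
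| Normal | No root-$n$ estimator if $s<d/4$ | Theorem 4 |

Theorem 2 is the main result. It uses the fact that, for suitable error laws, a single residual yields a nearly unbiased estimate of every monomial in the location and scale errors at that observation. The coefficients of these monomials in the bias are determined by the unknown quantile process. They can therefore be estimated together with that process by a contraction. Neither upper bound assumes an uncensored quantile.

Several ingredients come from other settings. Projection on higher derivatives of a density appears in Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024), who study likelihood models. Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) found that normal treatment noise obstructs higher-order robustness in partially linear mean regression. Here the first stage enters an unknown function inside a discontinuous moment, and the obstruction comes from the unknown scale.

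The threshold $d/4$ is familiar for quadratic functionals and error variances (Robins et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026). The lower bound borrows from that literature the device of disguising a rough mean as noise. Theorem 5 builds on jackknife correction of a noisy first step (Cattaneo, Jansson and Ma, 2019) and on products of independent estimates (Newey and Robins, 2018; Koltchinskii and Li, 2023). Zhang, Liu and Zhang (2026) give related higher-order corrections for treatment models. I know of no earlier root-$n$ result for the present model with a first stage slower than $n^{-1/4}$, and of no earlier lower bound.

Section 2 sets out the model and the estimator, and Section 3 gives its limit theory. Section 4 treats normal and unspecified errors. Section 5 concludes. All proofs are in the Appendix.

## 2 Identification and Estimation

**Notations.** $\mathbb E_n$ is the sample average and $\mathbb E_I$ the average over an index set $I$. The norm $\|\cdot\|$ is Euclidean, $y_+=\max\{y,0\}$, and $\rho_\tau(y)=(\tau-1\{y<0\})y$. For a multi-index $j=(j_1,j_2)$, put $|j|=j_1+j_2$, $j!=j_1!j_2!$ and $\Delta^j=\Delta_1^{j_1}\Delta_2^{j_2}$. Positive constants $c,C$ may change between occurrences, and $\lesssim$ hides such a constant.

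### 2.1 Model and identification

The model is that of Wang (2026):

$$Y=\max\{Y^*,0\},\qquad Y^*=X'\beta(U)+R\alpha(U)+m(\epsilon,U),\qquad R=h(Z)+\sigma(Z)\epsilon. \tag{2.1}$$

We observe $O=(Y,R,Z)$. The vector $X$ is a subvector of $Z$ and contains no constant. The functions $m,h,\sigma$ are unknown. Using $\epsilon$ as the argument of $m$, in place of its rank, is only a change of notation.

Write $S=(X',R)'\in\mathbb R^p$, $\gamma(\tau)=(\beta(\tau)',\alpha(\tau))'$, $\ell(z)=(h(z),\sigma(z))'$ and

$$q_\tau(x,r,e)=(x',r)\gamma(\tau)+m(e,\tau).$$

Inside an expectation, $q_\tau$ stands for $q_\tau(X,R,\epsilon)$. Fix nondegenerate compact intervals $\mathcal T\subset(0,1)$ and $\mathcal E\subset\mathbb R$. Conditions below hold uniformly in $z$ and $\tau\in\mathcal T$.

**Assumption ID (Identification).**

(i) (Exclusion and Monotonicity) $Z,\epsilon,U$ are independent, $U$ is uniform on $(0,1)$, and $\epsilon$ has a density $f_\epsilon$. The scale $\sigma$ is positive, and $X,h,\sigma,1/\sigma$ are bounded. For every $(z,e)$, the map $u\mapsto q_u(x,h(z)+\sigma(z)e,e)$ is continuous and strictly increasing. Denote by $F(y|z,e)$ the corresponding conditional CDF of $Y^*$.

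(ii) (Positive Density) On $\mathcal E\times\mathcal T$, $\|\gamma\|$ and $|m|$ are at most $M-1$ for a given $M$. For some $\eta>0$ and all $e\in\mathcal E$, $F(\cdot|z,e)$ has density at least $\eta$ within distance $\eta$ of its $\tau$-quantile.

(iii) (Full Rank) For all $b\in\mathbb R^p$ and $g\in L^2(\mathcal E)$,

$$E\big[1\{\epsilon\in\mathcal E,\ q_\tau>\eta\}(S'b+g(\epsilon))^2\big]\ge\eta\big(\|b\|^2+\|g\|_{L^2(\mathcal E)}^2\big).$$

Part (iii) is the counterpart of the eigenvalue condition A5(i) in Wang (2026). That paper also assumes that $q_\tau>0$ almost surely at some level. This initial condition fails whenever the latent quantiles are unbounded below. Powell's (1986) argument shows that it is not needed. Let

$$L_\tau(b,g)=E\big[1\{\epsilon\in\mathcal E\}\{\rho_\tau(Y-(S'b+g(\epsilon))_+)-\rho_\tau(Y)\}\big].$$

**Theorem 1.** *Under Assumption ID, whenever $\|b\|,\|g\|_\infty\le M$ and $\tau\in\mathcal T$,*

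$$L_\tau(b,g)-L_\tau(\gamma(\tau),m(\cdot,\tau))\ge c\big(\|b-\gamma(\tau)\|^2+\|g-m(\cdot,\tau)\|^2_{L^2(\mathcal E)}\big).$$

*Hence $\gamma(\tau)$ is identified once $\ell$ is, in particular when $f_\epsilon$ is specified.*

### 2.2 Estimation

In this subsection and Section 3, $f_\epsilon$ is specified, as it is in the estimator of Wang (2026). Fix an integer $K\ge1$, the order of the correction. Throughout, a bounded number of observations may be dropped so that subsamples have equal size.

*Step 1: control variable estimation*

Split the sample into halves and estimate $\ell$ on each half by any method. Let $\hat u_i=(\hat u_{1i},\hat u_{2i})'$ be the value at $Z_i$ of the estimate from the half that excludes $i$. The estimated residual is

$$\hat\epsilon_i=\frac{R_i-\hat u_{1i}}{\hat u_{2i}}=\Delta_1+(1+\Delta_2)\epsilon_i,\qquad \Delta=\Big(\frac{h(Z_i)-\hat u_{1i}}{\hat u_{2i}},\ \frac{\sigma(Z_i)}{\hat u_{2i}}-1\Big).$$

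Given $\Delta$, its density is $f_\Delta(e)=f_\epsilon(e_\Delta)/(1+\Delta_2)$, where $e_\Delta=(e-\Delta_1)/(1+\Delta_2)$. Define the known functions

$$\pi_{kj}(e)=\frac1{j!}\,\partial_\Delta^j\big[(e_\Delta-e)^kf_\Delta(e)\big]_{\Delta=0},\qquad 0\le k\le K,\quad |j|\le K.$$

Suppose that the $\pi_{0j}$ are linearly independent. They are then independent on some compact interval. Let $\chi_j$ be the basis of their span that is dual to them in $L^2$ of that interval, extended by zero outside it. Thus $\int\chi_j\pi_{0j'}=1\{j=j'\}$, and Taylor's theorem gives

$$\int\chi_j(e)f_\Delta(e)\,de=\Delta^j+O(\|\Delta\|^{K+1}). \tag{2.2}$$

So $\chi_j(\hat\epsilon_i)$ is nearly unbiased for the unobserved $\Delta^j$.

*Step 2: distributional effects estimation*

Divide $\mathcal E$ into $J$ equal cells. Let $P_J$ collect the cellwise Legendre polynomials of degree at most $K$, orthonormal in $L^2(\mathcal E)$. Put $W(x,r,e)=(x',r,P_J(e)')'$ and $q_\theta=W'\theta$.

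Choose a $C^\infty$ function $\omega$ that vanishes on $(-\infty,0]$ and is positive elsewhere. For an index $q(x,r,e)=(x',r)b+g(e)$ and a candidate value $u$ of $\ell(Z)$, define

$$\psi(O;q,u,\tau)=1\{e\in\mathcal E\}\,\omega(q)\,W\,(\tau-1\{Y\le q\}),\qquad e=(R-u_1)/u_2, \tag{2.3}$$

with $q$ and $W$ evaluated at $(X,R,e)$. This is Powell's score with a smooth selector. Since $\omega(q)\ne0$ only when $q>0$, replacing $Y$ by $Y^*$ leaves (2.3) unchanged.

Let $\hat W_i=W(X_i,R_i,\hat\epsilon_i)$. The starting value $\theta^{(0)}(\tau)$ minimizes

$$\mathbb E_n\big[1\{\hat\epsilon\in\mathcal E\}\rho_\tau(Y-(\hat W'\theta)_+)\big] \tag{2.4}$$

over $\theta=(b',\vartheta')'$ with $\|b\|\le M$ and $\|P_J'\vartheta\|_\infty\le M$. With $b_n=n^{-1/5}$, the Jacobian estimate is

$$\hat\Omega(\tau)=b_n^{-1}\mathbb E_n\big[1\{\hat\epsilon\in\mathcal E\}\,\omega(\hat W'\theta^{(0)}(\tau))\,1\{0<Y-\hat W'\theta^{(0)}(\tau)\le b_n\}\,\hat W\hat W'\big]. \tag{2.5}$$

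To describe the bias, suppose the estimated residual is $e$ and the true residual is $e+v$. The value $q_\tau(x,r,e)$ then has conditional rank $\tau_v$, where $q_{\tau_v}(x,r,e+v)=q_\tau(x,r,e)$. Expand

$$\tau-\tau_v=\sum_{k=1}^KA_k(x,r,e,\tau)v^k+O(|v|^{K+1}). \tag{2.6}$$

By implicit differentiation, $A_k$ is a fixed polynomial in the $(e,\tau)$-derivatives of $q_\tau$ of order at most $k$, divided by a power of $\partial_\tau q_\tau$. For example, $A_1=\partial_em/\partial_\tau q_\tau$. For $1\le|j|\le K$, set

$$B_j(x,u,\tau)=\sum_{k=1}^K\int_{\mathcal E}\big[\omega(q_\tau)WA_k\big]_{r=u_1+u_2e}\ \pi_{kj}(e)\,de. \tag{2.7}$$

A candidate path $\theta(\cdot)$ on $\mathcal T$ gives an estimate of $B_j$ as follows. Divide $\mathcal E\times\mathcal T$ into congruent rectangles with sides of order $J^{-1/K}$. On each rectangle, interpolate $(e,\tau)\mapsto q_{\theta(\tau)}(x,r,e)$ at equally spaced nodes by a polynomial of degree $(K+1)^2-1$ in each variable. Substitute the interpolant and its derivatives for those of $q_\tau$ in (2.7), and call the result $B_j[\theta]$. The corrected moment is

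$$\hat\Psi[\theta](\tau)=\mathbb E_n\Big[\psi(O;q_{\theta(\tau)},\hat u,\tau)-\sum_{1\le|j|\le K}B_j[\theta](X,\hat u,\tau)\,\chi_j(\hat\epsilon)\Big]. \tag{2.8}$$

Any expression that is undefined in a given sample is set to zero.

**Estimation Algorithm**

1. Compute the cross-fitted values $\hat u_i$ and residuals $\hat\epsilon_i$.
2. Compute $\theta^{(0)}$ and $\hat\Omega$ from (2.4) and (2.5).
3. Repeat $\lceil\ln n\rceil$ times the update
$$\theta^{(t+1)}(\tau)=\theta^{(t)}(\tau)+\hat\Omega(\tau)^{-1}\hat\Psi[\theta^{(t)}](\tau). \tag{2.9}$$
4. Write the last iterate as $(\hat\gamma(\tau)',\hat\vartheta(\tau)')'$, and put $\hat m(e,\tau)=P_J(e)'\hat\vartheta(\tau)$.

**Remark 1.** Problem (2.4) is nonconvex. It serves only to provide a rough starting value, and any estimator satisfying Lemma A.3(a) can replace it.

## 3 Asymptotic Properties

**Assumption A1.** The data are a random sample from (2.1), and Assumption ID holds.

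**Assumption A2.** For $e$ in a fixed neighborhood of $\mathcal E$, the functions $f_\epsilon(e)$ and $F(y|z,e)$ have bounded continuous derivatives in $(y,e)$ up to order $K+1$. The functions $\gamma$ and $m$ have bounded continuous first derivatives in $\tau$. Both $m$ and $\partial_\tau m$ have $K+1$ bounded continuous derivatives in $e$.

**Assumption A3.** On a neighborhood of $\mathcal E\times\mathcal T$, $\gamma$ and $m$ have bounded continuous derivatives up to order $(K+1)^2$.

**Assumption A4.** For some $a\in(0,1/4]$, both first-stage estimates satisfy $\|\hat\ell-\ell\|_\infty\le n^{-a}$ with probability tending to one. The tuning parameters satisfy $K+1\ge2/a$ and $J\asymp n^{a/4}$.

**Assumption A5.** The density $f_\epsilon\in C^{K+1}(\mathbb R)$ is known, and the functions $\pi_{0j}$, $|j|\le K$, are linearly independent.

Assumption A4 asks only for a rate, which may be arbitrarily slow among powers of $n$. It imposes no linear representation and no restriction on the dimension or distribution of $Z$. Assumptions A2 and A3 are the price: they demand more smoothness of the outcome equation than Wang (2026) does.

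To interpret Assumption A5, differentiate $E\,g(\Delta_1+(1+\Delta_2)\epsilon)$ for a test function $g$ and integrate by parts. This gives

$$j!\,\pi_{0j}(e)=(-1)^{|j|}\frac{d^{|j|}}{de^{|j|}}\big(e^{j_2}f_\epsilon(e)\big).$$

A nontrivial linear relation among these functions is a linear differential equation for $f_\epsilon$ with polynomial coefficients. Its leading coefficient is nonzero, because the terms with the largest $|j|$ carry distinct powers $e^{j_2}$. A smooth density that solves no such equation therefore satisfies the independence condition for every $K$.

**Example 1.** The logistic density $1/(4\cosh^2(e/2))$ has infinitely many complex poles. A solution of a linear differential equation with polynomial coefficients can have poles only at the finitely many zeros of the leading coefficient. So Assumption A5 holds for every $K$.

**Example 2.** For the extreme value density $\exp(-e-\exp(-e))$, the ratio $f_\epsilon^{(k)}/f_\epsilon$ is a polynomial of exact degree $k$ in $\exp(-e)$. A differential equation of the above kind would be a nontrivial polynomial relation between $e$ and $\exp(-e)$. Again Assumption A5 holds for every $K$.

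**Example 3.** The standard normal density satisfies $f_\epsilon''+(ef_\epsilon)'=0$, so Assumption A5 fails for $K\ge2$.

To state the limit, let $w_\tau=1\{\epsilon\in\mathcal E\}\omega(q_\tau)$. Let $f_\tau=1/\partial_\tau q_\tau$ be the conditional density of $Y^*$ at $q_\tau$. Define

$$g_\tau(e)=\frac{E[w_\tau f_\tau S\mid\epsilon=e]}{E[w_\tau f_\tau\mid\epsilon=e]},\qquad \Gamma(\tau)=E\big[w_\tau f_\tau(S-g_\tau(\epsilon))(S-g_\tau(\epsilon))'\big].$$

Put $S_e=(X',h(Z)+\sigma(Z)e)'$. With $q_\tau$ and $A_k$ evaluated at $(S_e,e)$, let

$$\Lambda_\tau(O,e)=-\omega(q_\tau)\sum_{1\le|j|\le K}\ \sum_{k=1}^KA_k\,\pi_{kj}(e)\,\chi_j(\epsilon). \tag{3.1}$$

The influence function is

$$\xi(\tau)=\Gamma(\tau)^{-1}\Big[w_\tau(S-g_\tau(\epsilon))(\tau-1\{U\le\tau\})+\int_{\mathcal E}(S_e-g_\tau(e))\Lambda_\tau(O,e)\,de\Big]. \tag{3.2}$$

**Theorem 2.** *Under Assumptions A1–A5,*

$$\sup_{\tau\in\mathcal T}\Big\|\sqrt n(\hat\gamma(\tau)-\gamma(\tau))-\frac1{\sqrt n}\sum_{i=1}^n\xi_i(\tau)\Big\|=o_p(1),\qquad \sup_{\mathcal E\times\mathcal T}|\hat m-m|=o_p(n^{-1/4}).$$

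*Moreover, $\sqrt n(\hat\gamma-\gamma)$ converges weakly, in the uniform norm on $\mathcal T$, to a centered Gaussian process with covariance $E[\xi(\tau_1)\xi(\tau_2)']$.*

Inference does not require an estimate of $\xi$. Following the half-sample idea of McCarthy (1969), arrange the observations in pairs and keep one member of each pair by a fair coin toss. Let $\hat\gamma^\dagger$ be the estimator recomputed on these $n/2$ observations, first stage included.

**Theorem 3.** *Under Assumptions A1–A5, the conditional law of $\sqrt n(\hat\gamma^\dagger-\hat\gamma)$ given the data converges weakly in probability to the limit in Theorem 2.*

## 4 Extension: Normal and Unspecified Errors

Example 3 leaves out the most common specification. This section shows that the exclusion cannot be removed, and finds the smoothness threshold under normal errors.

Call a function $s$-Hölder if its derivatives up to order $\lceil s\rceil-1$ are bounded and those of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$.

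**Assumption A6.** (i) $Z$ consists of a component in $[0,1]^d$ and a component with finite support. Its density is bounded above and away from zero on the product of these sets.

(ii) For a known map $T:\mathbb R\to\mathbb R^2$, the function $\mu(z)=E[T(R)|Z=z]$ is $s$-Hölder in the continuous component. Each conditional moment of $\|T(R)\|$ given $Z$ is bounded.

(iii) $\ell=H(\mu)$ for a known map $H$ that is $C^\infty$ on a fixed compact neighborhood of the range of $\mu$.

**Example 4.** Let $h$ and $\sigma$ be $s$-Hölder. If the law of $\epsilon$ is unspecified, with mean zero, variance one and all moments finite, take $T(r)=(r,r^2)'$ and $H(v)=(v_1,(v_2-v_1^2)^{1/2})'$. If $\epsilon$ has a known smooth CDF $F_\epsilon$ with positive density, no moments are needed. Take $T(r)=(1\{r\le r_1\},1\{r\le r_2\})'$ with $r_1<r_2$, and let $H$ solve $h+\sigma F_\epsilon^{-1}(v_k)=r_k$ for $k=1,2$.

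**Theorem 4.** *Let $0<s<d/4$, $a=2s/(4s+d)$ and $\tau\in\mathcal T\setminus\{1/2\}$. There are a fixed function $\ell_0$ and a class $\mathcal P$ of distributions with the following properties. Every member has standard normal $\epsilon$ and satisfies Assumptions A1–A3 for every $K$, and Assumption A6, with constants common to the class. For some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\alpha}\ \sup_{P\in\mathcal P:\ \|\ell-\ell_0\|_\infty\le n^{-a}}P\Big(|\hat\alpha-\alpha(\tau)|\ge\frac{c\,n^{-2a}}{\ln^2n}\Big)\ge\frac12.$$

*The infimum covers all estimators, including those that observe $Y^*$. The same statement holds for $\beta(\tau)$.*

Since $2a<1/2$, root-$n$ estimation is impossible when $s<d/4$. As $s$ varies, $a$ covers $(0,1/4)$. Under normal errors, therefore, knowing the first stage to within $n^{-a}$ does not suffice for any $a<1/4$, and Theorem 2 has no analogue.

Above $d/4$, the monomials in the first-stage error can be estimated from neighboring observations. This requires no knowledge of $f_\epsilon$ beyond Assumption A6.

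*Step 1: control variable estimation*

Split the sample into folds $I_0,\dots,I_K$, and split each fold into batches numbered $0,\dots,K+1$. For each value of the discrete component, divide $[0,1]^d$ into $J_Z$ equal cubes. Let $\mathbf p(z)$ be a cellwise basis of the polynomials of degree at most $\lceil s\rceil-1$.

Within a fold, let $\hat Q$ be the average of $\mathbf p\mathbf p'$ over batch $0$. Start from $\mu^{(0)}=0$, and for $t=1,\dots,K+1$ put

$$\mu^{(t)}(z)=\mu^{(t-1)}(z)+\mathbb E_{\text{batch }t}\big[\mathbf p(z)'\hat Q^{-1}\mathbf p(Z)\,\{T(R)-\mu^{(t-1)}(Z)\}\big]. \tag{4.1}$$

Let $\hat\mu_l$ be the average of $\mu^{(K+1)}$ over the $K+2$ cyclic relabelings of the batches of fold $l$. The recursion removes the bias from inverting an estimated Gram matrix, in the same way as the expansion in Mukherjee, Newey and Robins (2017).

*Step 2: distributional effects estimation*

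For a nonempty set $\mathcal A$ of at most $K$ folds, let

$$\hat\mu_{\mathcal A}=\frac1{|\mathcal A|}\sum_{l\in\mathcal A}\hat\mu_l,\qquad \kappa_{\mathcal A}=\frac{(-1)^{K-|\mathcal A|}|\mathcal A|^K}{K!}.$$

Replace (2.8) by

$$\hat\Psi[\theta](\tau)=\frac1{K+1}\sum_{k=0}^K\ \sum_{\mathcal A\not\ni k}\kappa_{\mathcal A}\,\mathbb E_{I_k}\psi\big(O;q_{\theta(\tau)},H(\hat\mu_{\mathcal A}(Z)),\tau\big). \tag{4.2}$$

For $K=2$ this is a split-sample jackknife. In (2.4) and (2.5), use $\hat u_i=H(\hat\mu_{\mathcal A}(Z_i))$ with $\mathcal A$ the set of all folds that exclude $i$. Then iterate (2.9) as before.

**Theorem 5.** *Let Assumptions A1, A2 and A6 hold with $s>(1+1/K)d/4$. Take $J_Z\asymp n^\upsilon$ and $J\asymp n^\lambda$, with exponents in the nonempty ranges*

$$\frac d{4s}<\upsilon<\frac K{K+1},\qquad \frac1{4(K+1)}<\lambda<\min\Big\{\frac{1-\upsilon}4,\frac{\upsilon s}{2d},\frac15\Big\}.$$

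*Then the conclusions of Theorems 2 and 3 hold, with (3.1) replaced by*

$$\Lambda_\tau(O,e)=\omega(q_\tau)A_1\,\frac{f_\epsilon(e)}{\sigma(Z)}\,(1,e)\,\nabla H(\mu(Z))\,\{T(R)-\mu(Z)\}. \tag{4.3}$$

*Moreover, $\sqrt n\sup_\tau\|\hat\gamma(\tau)-\gamma(\tau)\|$ is bounded in probability uniformly over any class on which the assumptions hold with common constants.*

Theorem 5 uses neither Assumption A3 nor any smoothness of the density of $Z$. Two derivatives in Assumption A2 give the usual requirement $s>d/2$. Three give $s>3d/8$, and four give $s>d/3$.

**Corollary 1.** *Let Assumptions A1 and A6 hold, and let Assumptions A2 and A3 hold for every $K$. With specified logistic or extreme value errors, $\gamma$ has a root-$n$ asymptotically Gaussian estimator for every $s>0$. With normal errors it has one if $s>d/4$, and no estimator is uniformly root-$n$ consistent on the classes of Theorem 4 if $s<d/4$.*

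## 5 Conclusion

The accuracy required of the control variable depends on the law of the first-stage error. For a smooth outcome equation, the smoothness threshold for root-$n$ inference is $0$ under logistic errors and $d/4$ under normal errors, compared with the value $d/2$ implied by the $n^{-1/4}$ condition.

The results are asymptotic. They use a fixed trimming interval for the residual and make no claim of efficiency. The variance in Theorem 2 depends on $K$ and may be large, and finite-sample performance has not been examined. The boundary case $s=d/4$ remains open. So does the exact threshold for other densities that violate Assumption A5, for which Theorem 5 gives only an upper bound.

# Appendix

## A.1 Proofs

In expressions containing estimated functions, $E$ integrates over a new observation with those functions held fixed. The letter $\iota$ denotes a unit vector. Outer probability is used where needed.

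Write $D_n\prec d_n$, or $D_n=O_\prec(d_n)$, if for all $c,C>0$ we have $P(\|D_n\|>n^cd_n)\le n^{-C}$ for large $n$. Uniform bounds of this kind are preserved under maxima over polynomially many terms. Two standard inequalities are used.

**(T1)** For independent centered Euclidean vectors $D_i$ and $k\ge2$,

$$E\Big\|\sum_iD_i\Big\|^k\le C_k\Big[\Big(\sum_iE\|D_i\|^2\Big)^{k/2}+\sum_iE\|D_i\|^k\Big],$$

with $C_k$ independent of the dimension (Pinelis, 1994). For terms that are Lipschitz in $\tau$, the resulting $\prec$ bounds extend to $\sup_\tau$ by a grid of mesh $1/n$.

**(T2)** Let a class of functions be bounded by $\bar B$ and have second moments at most $\varsigma^2$. Suppose its uniform $L^2$ covering numbers at radius $x\bar B$ are at most $(n^C/x)^v$ for $0<x\le1$, with $v\ge1$. Then

$$\sup_f|(\mathbb E_n-E)f|\prec\varsigma\sqrt{v/n}+\bar Bv/n$$

(Talagrand, 1996; Giné and Guillou, 2001).

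The classes to which (T2) is applied are sums and products of a bounded number of basic classes. These are Lipschitz transforms of subsets of linear spaces of dimension $O(J)$, threshold indicators of such spaces, the indicators $1\{U\le\tau\}$, and families Lipschitz in $\tau$. Hence $v\lesssim J$.

**Proof of Theorem 1.** We have $\rho_\tau(Y-q_+)-\rho_\tau(Y)=\int_0^{q_+}(1\{Y^*\le y\}-\tau)\,dy$. The conditional excess loss of $q=S'b+g(\epsilon)$ is therefore

$$\int_{(q_\tau)_+}^{q_+}\{F(y|Z,\epsilon)-\tau\}\,dy\ge0.$$

On $\{\epsilon\in\mathcal E,q_\tau>\eta\}$, Assumption ID(ii) bounds it below by $(\eta/2)\min\{|q-q_\tau|,\eta\}^2$. This is at least $c(q-q_\tau)^2$, because $q-q_\tau$ is bounded there. Now apply ID(iii). ∎

Lemmas A.1–A.4 serve both upper bounds. They use Assumptions A1 and A2 and the following setting. Each first-stage estimate $\hat\ell$ is independent of the fold on which it is evaluated and satisfies $\|\hat\ell-\ell\|_\infty\le\delta$. The number $J$ grows like a positive power of $n$, and

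$$J^2\delta+J^5/n+\sqrt n\,J^{-2(K+1)}\lesssim n^{-c}. \tag{A.1}$$

In the proofs, an estimate that violates its error bound is replaced by the truth. This preserves independence and changes the estimator with probability tending to zero. Put

$$r_n=n^{c_0}\big(\delta+\sqrt{J/n}+J^{-(K+1)}\big)^{1/2},$$

with $c_0>0$ small enough that $\sqrt J\,r_n\to0$.

**Lemma A.1.** *Let $G(z,u;q,\tau)=E[\psi(O;q,u,\tau)|Z=z]$. Consider indices $q=(x',r)b+g(e)$ with $\|b\|,\|g\|_\infty\le C$, and $u$ within a small fixed distance of $\ell(z)$. The $u$-derivatives of $G$ up to order $K+1$ are bounded uniformly in $J$. Those up to order $K$ are uniformly Lipschitz in $(b,g,\tau)$, with $g$ measured in $L^2(\mathcal E)$.*

**Proof.** Use the candidate residual $e$ as the variable of integration. With $r=u_1+u_2e$ and $e^\circ=(r-h(z))/\sigma(z)$,

$$G(z,u;q,\tau)=\int_{\mathcal E}\omega(q)\,W\,\{\tau-F(q|z,e^\circ)\}\,f_\epsilon(e^\circ)\frac{u_2}{\sigma(z)}\,de, \tag{A.2}$$

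where $q$ and $W$ are evaluated at $(x,r,e)$. Neither $P_J(e)$ nor $g(e)$ depends on $u$. By Assumption A2, each $u$-derivative of the integrand of $\iota'G$ is at most $C(1+|\iota_2'P_J(e)|)$, where $\iota_2$ is the sieve part of $\iota$. This function has bounded $L^2$ norm.

For orders up to $K$, changing $(b,g,\tau)$ to $(\tilde b,\tilde g,\tilde\tau)$ changes that derivative by at most the same function times $\|b-\tilde b\|+|g(e)-\tilde g(e)|+|\tau-\tilde\tau|$. The Cauchy–Schwarz inequality gives both claims. ∎

Let $\Omega(\tau)=E[w_\tau f_\tau WW']$, with $W=W(X,R,\epsilon)$, and let $v_\tau(e)=f_\epsilon(e)E[w_\tau f_\tau|\epsilon=e]$. Let $m_J(\cdot,\tau)$ and $g_{J\tau}$ be the projections of $m(\cdot,\tau)$ and $g_\tau$ on the span of $P_J$ in $L^2(v_\tau\,de)$. Define $\theta_J(\tau)$ by $q_{\theta_J(\tau)}=(x',r)\gamma(\tau)+m_J(e,\tau)$.

**Lemma A.2.** *The eigenvalues of $\Omega(\tau)$ and $\Gamma(\tau)$ lie in $[c,C]$. The objects $\theta_J(\tau)$, $\Gamma(\tau)$, $g_\tau$ and $g_{J\tau}$ are uniformly Lipschitz in $\tau$, and*

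$$\|m_J-m\|_\infty+\sup_\tau\|g_{J\tau}-g_\tau\|_\infty\lesssim J^{-(K+1)}.$$

*If $\|\theta-\theta_J(\tau)\|\le r\le r_n$, then*

$$E\,G(Z,\ell(Z);q_\theta,\tau)=-\Omega(\tau)(\theta-\theta_J(\tau))+O\big(\sqrt J\,r^2+J^{-2(K+1)}\big). \tag{A.3}$$

**Proof.** The weight $w_\tau f_\tau$ is bounded above, and it is bounded below on $\{\epsilon\in\mathcal E,q_\tau>\eta\}$. Assumption ID(iii) therefore gives $c\le v_\tau\le C$ and the eigenvalue bounds.

Because $\epsilon$ is independent of $Z$, the conditional expectations defining $g_\tau(e)$ are integrals over the marginal law of $Z$. Their integrands have $K+1$ bounded derivatives in $e$, since $f_\tau=1/(S_e'\partial_\tau\gamma+\partial_\tau m)\in[c,C]$. They are Lipschitz in $\tau$, since also $f_\tau=\partial_yF(q_\tau|Z,e)$. Thus $g_\tau$ has both properties.

The weighted projection acts cell by cell on polynomials of fixed degree, with a weight between two constants. It is therefore bounded in the uniform norm and Lipschitz in $\tau$. Comparison with cellwise Taylor polynomials gives the approximation bounds.

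The function $y\mapsto\omega(y)\{\tau-F(y|Z,\epsilon)\}$ vanishes at $q_\tau$ and has derivative $-\omega(q_\tau)f_\tau$ there. Its second derivative is bounded on bounded sets. So the left side of (A.3) is $-E[w_\tau f_\tau W(q_\theta-q_\tau)]$ plus a remainder bounded by $C\|1\{\epsilon\in\mathcal E\}(q_\theta-q_\tau)^2\|_{L^2(P)}$. As $\sup_e\|P_J(e)\|\lesssim\sqrt J$, this remainder has the stated order.

It remains to bound $E[w_\tau f_\tau W(m_J-m)]$. Its sieve coordinates vanish by the definition of $m_J$. Its first $p$ coordinates equal $\int v_\tau(g_\tau-g_{J\tau})(m_J-m)\,de=O(J^{-2(K+1)})$. ∎

For a path $\theta(\cdot)$, write $r=\sup_\tau\|\theta(\tau)-\theta_J(\tau)\|$. Call a term *negligible* if, for some $c,C>0$ and with probability tending to one, its norm is at most

$$C\sqrt J\,r^2+n^{-c}\big(J^{-1/2}r+n^{-1/2}\big) \tag{A.4}$$

simultaneously for all $\tau$ and all paths with $r\le r_n$. By (A.1), the remainder in (A.3) is negligible. So is any term bounded by $O_\prec(\delta J^{3/2})\,r$.

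**Lemma A.3.** *(a) $\sup_\tau\|\theta^{(0)}(\tau)-\theta_J(\tau)\|=o_p(r_n)$.*

*(b) $\sup_\tau\|\hat\Omega(\tau)-\Omega(\tau)\|=o_p(1)$ in operator norm.*

*(c) For each fold $I$, the following term is negligible:*

$$(\mathbb E_I-E)\psi(O;q_{\theta(\tau)},\hat\ell(Z),\tau)-\mathbb E_I\big[w_\tau W(\tau-1\{U\le\tau\})\big].$$

**Proof.** We work on one fold at a time, conditionally on $\hat\ell$.

(a) Subtract $\rho_\tau(Y)$ from the loss in (2.4). The loss is then bounded, and by (T2) the criterion is uniformly within $O_\prec(\sqrt{J/n})$ of its expectation. The change of variables in (A.2) shows that this expectation is uniformly within $O(\delta)$ of $L_\tau$. For large $n$, $\theta_J(\tau)$ is feasible and has excess loss $O(J^{-(K+1)})$. Theorem 1 gives

$$\sup_\tau\|\theta^{(0)}(\tau)-\theta_J(\tau)\|^2\prec\delta+\sqrt{J/n}+J^{-(K+1)}.$$

(b) Replace $\theta^{(0)}(\tau)$ in (2.5) by an arbitrary $\theta$ within $r_n$ of $\theta_J(\tau)$. The summands of $\iota'\hat\Omega\iota$ are bounded by $CJ/b_n$. By (T2), the deviation from the mean is uniformly $\prec(J/b_n)\sqrt{J/n}=(J^5/n)^{3/10}$. By the same change of variables, the mean differs from $\iota'\Omega\iota$ by $O(b_n+\delta+\sqrt Jr_n+J^{-(K+1)})$. Now use (a).

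(c) Note that $\psi(O;q_\tau,\ell(Z),\tau)=w_\tau W(\tau-1\{U\le\tau\})$ has mean zero. For $\|\theta-\theta_J(\tau)\|\le r$, consider

$$D=\iota'\{\psi(O;q_\theta,\hat\ell(Z),\tau)-\psi(O;q_\tau,\ell(Z),\tau)\}.$$

It is bounded by $C\sqrt J$, and $|\hat\epsilon-\epsilon|\le C\delta$ whenever $D\neq0$.

The event that $\epsilon$ lies within $C\delta$ of a given cell endpoint has probability $O(\delta)$. On it, $D^2$ is at most $C$ plus $CJ$ times the squared norm of the coordinates of $\iota$ belonging to the adjacent cells. Summed over endpoints, these events contribute $O(J\delta)$ to $ED^2$.

Off these events, either $D=0$ or $\epsilon$ and $\hat\epsilon$ lie in the same cell. The change in $\iota'W$ then contributes $O(J^2\delta^2)$. The two indices differ by $O(\sqrt Jr+J^{-(K+1)}+\delta)$. This also bounds the change in $\omega$ and the conditional probability that $Y^*$ falls between the indices. Hence

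$$ED^2\lesssim J\delta+J^{-(K+1)}+\sqrt J\,r.$$

By (T2), the term in (c) is

$$\prec n^{-1/2}\big(J^2\delta+J^{-K}\big)^{1/2}+\big(J^{3/2}r/n\big)^{1/2}+J^{3/2}/n.$$

The middle term is at most $(J^4/n)^{1/4}(J^{-1/2}r+n^{-1/2})$. Apply this bound at the $O(\ln n)$ dyadic radii between $n^{-1/2}$ and $2r_n$, and use (A.1). ∎

**Lemma A.4.** *Let $\Lambda_\tau(O,e)$ have conditional mean zero given $Z$. Suppose that its size and its Lipschitz constant in $\tau$ are bounded, uniformly in $e$, by a variable with all moments finite. Put*

$$N(\tau)=\mathbb E_n\Big[w_\tau W(\tau-1\{U\le\tau\})+\int_{\mathcal E}W(S_e,e)\Lambda_\tau(O,e)\,de\Big].$$

*If*

$$\hat\Psi[\theta](\tau)-N(\tau)+\Omega(\tau)(\theta(\tau)-\theta_J(\tau))\quad\text{is negligible}, \tag{A.5}$$

*then the iteration (2.9) satisfies the conclusions of Theorem 2, with $\xi$ given by (3.2).*

**Proof.** *Step 1. Contraction.* By Bessel's inequality, $\|\int W\Lambda_\tau\,de\|\lesssim\sup_e|\Lambda_\tau|$. So (T1) and (T2) give $\sup_\tau\|N(\tau)\|\prec\sqrt{J/n}$. Let $\theta^*=\theta_J+\Omega^{-1}N$ and $x_t=\sup_\tau\|\theta^{(t)}-\theta^*\|$. If $\mathcal R_t$ is the term in (A.5) at $\theta^{(t)}$, then

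$$\theta^{(t+1)}-\theta^*=(I-\hat\Omega^{-1}\Omega)(\theta^{(t)}-\theta^*)+\hat\Omega^{-1}\mathcal R_t.$$

Insert $r\le x_t+O_\prec(\sqrt{J/n})$ in (A.4), and note that $J^{3/2}/n\lesssim n^{-7/10}$. With probability tending to one, for every $t$ with $x_t\le r_n/2$,

$$x_{t+1}\le C\Big(\sup_\tau\|\hat\Omega-\Omega\|+\sqrt Jr_n+n^{-c}\Big)x_t+n^{-1/2-c}\le x_t/3+n^{-1/2-c}.$$

By Lemma A.3(a), $x_0\le r_n/2$ with probability tending to one. By induction the inequality then holds for all $t$. After $\lceil\ln n\rceil$ steps, $x_t=O_p(n^{-1/2-c})$. It follows that

$$\sup|\hat m-m|\lesssim J^{-(K+1)}+\sqrt J\big(x_t+\sup_\tau\|N\|\big)=o_p(n^{-1/4}).$$

*Step 2. The first $p$ coordinates.* By partitioned inversion, the first $p$ coordinates of $\Omega^{-1}W(x,r,e)$ are $\Gamma_J^{-1}\{(x',r)'-g_{J\tau}(e)\}$. Here $\Gamma_J$ is $\Gamma$ with $g_{J\tau}$ in place of $g_\tau$. So the first $p$ coordinates of $\Omega^{-1}N$ are the sample average of (3.2) with $(\Gamma_J,g_{J\tau})$ in place of $(\Gamma,g_\tau)$.

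Both versions of (3.2) are centered, and their coefficients differ by $O(J^{-(K+1)})$. By (T1), and (T2) with $v=O(1)$, their averages differ by $O_\prec(J^{-(K+1)}n^{-1/2})$ uniformly in $\tau$. This proves the linear representation.

*Step 3. Weak convergence.* Each coordinate of $\xi(\tau)$ is a bounded Lipschitz function of $\tau$ times $1\{U\le\tau\}$, plus a Lipschitz function of $\tau$ with square-integrable envelope and Lipschitz constant. Its $L^2$ bracketing numbers therefore grow polynomially. The class is Donsker, and $E\sup_\tau\|\sqrt n\,\mathbb E_n\xi(\tau)\|\le C$ (van der Vaart and Wellner, 1996, Theorems 2.5.6 and 2.14.2). ∎

**Proof of Theorem 2.** Take $\delta=n^{-a}$. Assumption A4 gives

$$J^4\asymp\delta^{-1},\qquad J\lesssim n^{1/16},\qquad J^{-(K+1)}\lesssim n^{-1/2},\qquad \delta^{K+1}\le n^{-2}.$$

Thus (A.1) holds, and $c_0$ can be chosen so that $J^{3/2}r_n\to0$. We verify (A.5) on each half $I$, conditionally on the estimate $\hat\ell$ from the other half.

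*Step 1. The uncorrected moment.* We have $G(z,\ell(z);q_\tau,\tau)=0$. By the Lipschitz bound on $\partial_uG$ in Lemma A.1,

$$G(z,\hat\ell(z);q_\theta,\tau)=G(z,\ell(z);q_\theta,\tau)+G(z,\hat\ell(z);q_\tau,\tau)+O\big(\delta(r+J^{-(K+1)})\big).$$

Combining this with (A.3) and Lemma A.3(c), we obtain, up to negligible terms,

$$\mathbb E_I\psi(O;q_{\theta(\tau)},\hat\ell(Z),\tau)=\mathbb E_I[w_\tau W(\tau-1\{U\le\tau\})]-\Omega(\theta-\theta_J)+E\,G(Z,\hat\ell(Z);q_\tau,\tau). \tag{A.6}$$

*Step 2. Expansion of the bias.* Take $u=\hat\ell(z)$ and $q=q_\tau$ in (A.2). Then $e^\circ=e_\Delta$, the density factor is $f_\Delta(e)$, and $\|\Delta\|\lesssim\delta$.

The point $(x,u_1+u_2e,e)$ is within $O(\delta)$ of $(x,h(z)+\sigma(z)e,e)$, where $\partial_\tau q_\tau=1/f_\tau\ge c$. By Assumption A3 and the implicit function theorem, (2.6) holds there uniformly for small $v$. By the monotonicity in ID(i), the term $F(q|z,e^\circ)$ in (A.2) equals $\tau_v$ with $v=e_\Delta-e$.

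Substitute (2.6), and expand $(e_\Delta-e)^kf_\Delta(e)$ in $\Delta$. There is no constant term, since $k\ge1$. Bessel's inequality bounds the remainder, so

$$G(z,\hat\ell(z);q_\tau,\tau)=\sum_{1\le|j|\le K}B_j(x,\hat\ell(z),\tau)\Delta^j+O(\delta^{K+1}).$$

The $B_j$ are bounded, again by Bessel's inequality. Hence (2.2) yields

$$E\,G(Z,\hat\ell(Z);q_\tau,\tau)=\sum_jE\big[B_j(X,\hat\ell(Z),\tau)\chi_j(\hat\epsilon)\big]+O(\delta^{K+1}). \tag{A.7}$$

*Step 3. Sampling error of the correction.* Each $B_j$ is Lipschitz in $(u,\tau)$. Each $\chi_j$ is bounded, compactly supported, and Lipschitz apart from two jumps. So

$$B_j(X,\hat\ell(Z),\tau)\chi_j(\hat\epsilon)-B_j(X,\ell(Z),\tau)\chi_j(\epsilon)$$

is bounded and has mean square $O(\delta)$. Also $E\chi_j(\epsilon)=0$ for $|j|\ge1$. By (T1), uniformly in $\tau$,

$$(\mathbb E_I-E)\big[B_j(X,\hat\ell(Z),\tau)\chi_j(\hat\epsilon)\big]=\mathbb E_I\big[B_j(X,\ell(Z),\tau)\chi_j(\epsilon)\big]+O_\prec\big(\sqrt{\delta/n}\big). \tag{A.8}$$

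*Step 4. Estimation of the coefficients.* The interpolation is linear and acts separately on the slope and control function parts of a path. By rescaling each rectangle, the derivatives up to order $K$ of the interpolant of any $g$ are at most $CJ\|g\|_\infty$.

The interpolation reproduces polynomials of total degree $(K+1)^2-1$. By Assumption A3, it therefore recovers the derivatives of $(\gamma,m)$ up to order $K$ with error $O(J^{-((K+1)^2-K)/K})=O(J^{-(K+1)})$. The path $\theta(\cdot)$ is uniformly within $C(\sqrt Jr+J^{-(K+1)})$ of $(\gamma,m)$. So all the derivatives entering $B_j[\theta]$ have error at most

$$e_\theta=C\big(J^{3/2}r+Jn^{-1/2}\big)=o(1).$$

In particular, the estimated and true denominators in $A_k$ are bounded below at $(x,u)=(X,\hat\ell(Z))$. Replace the reciprocal in $A_k$ by a globally smooth function that agrees with it above that bound. This changes no term in (2.8).

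The difference $D_j=B_j[\theta]-B_j$ is now smooth in $(x,u)$. On any fixed box, each of its derivatives has norm $O(e_\theta)$, because the integrands are the same smooth function of $(x,u)$ and of the estimated or true derivatives. Multiply $D_j$ by a smooth cutoff equal to one on the range of $(X,\hat\ell(Z))$, and expand the product in a Fourier series $\sum_kd_k\phi_k(x,u)$ on a larger box. Then $\sum_k(1+\|k\|)\|d_k\|\lesssim e_\theta$.

Hoeffding's inequality and a union bound give

$$\sup_k\,(1+\|k\|)^{-1}\big|(\mathbb E_I-E)[\phi_k(X,\hat\ell(Z))\chi_j(\hat\epsilon)]\big|\prec n^{-1/2}.$$

This bound involves neither $\theta$ nor $\tau$. Moreover, $|E[\chi_j(\hat\epsilon)|Z]|\lesssim\delta$ by (2.2). Simultaneously for all paths and all $\tau$, therefore,

$$\big\|\mathbb E_I[D_j\chi_j(\hat\epsilon)]\big\|\le\big(C\delta+O_\prec(n^{-1/2})\big)e_\theta\le O_\prec(\delta)\big(J^{3/2}r+Jn^{-1/2}\big), \tag{A.9}$$

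which is negligible.

*Step 5. Conclusion.* Subtract the correction from (A.6) and use (A.7)–(A.9). The bias $E\,G(Z,\hat\ell(Z);q_\tau,\tau)$ cancels. The remaining part of the correction contributes the sample average of

$$-\sum_jB_j(X,\ell(Z),\tau)\chi_j(\epsilon)=\int_{\mathcal E}W(S_e,e)\Lambda_\tau(O,e)\,de,$$

with $\Lambda_\tau$ from (3.1). This $\Lambda_\tau$ is bounded, Lipschitz in $\tau$ and centered given $Z$. Averaging over the two halves gives (A.5), and Lemma A.4 applies. ∎

**Proof of Theorem 3.** Unconditionally, the selected observations form a random sample of size $n/2$. The linear representation applies to them with the same $\xi$. Subtracting the full-sample representation gives, uniformly in $\tau$,

$$\sqrt n(\hat\gamma^\dagger-\hat\gamma)=\frac1{\sqrt{n/2}}\sum_{i=1}^{n/2}\varsigma_i\,\frac{\xi_{2i-1}-\xi_{2i}}{\sqrt2}+o_p(1),$$

where the $\varsigma_i$ are independent random signs. The scaled pair differences form a centered Donsker class with the covariance of $\xi$. The conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.9.6) applies to the sum. By Markov's inequality, the remainder also vanishes in conditional probability. ∎

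**Proof of Theorem 4.** *Step 1. Designs.* Let $Z=(X,Z_1)$, with $X$ uniform on a finite set $\mathcal X$ and $Z_1$ independent and uniform on $[0,1]^d$.

- For $\beta$, take $\mathcal X=\{0,1\}$ and let $h_0(z)$ be the first coordinate of $z_1$.
- For $\alpha$, take $\mathcal X=\{0,1,2\}$ and $h_0(z)=1\{x=1\}$. This describes three groups, a linear trend in the outcome equation, and an excluded dummy for the middle group.

In both designs $(X,h_0(Z))$ has a nonsingular covariance matrix, and every function of $x$ has the form $k_0+k_1x+k_2h_0(z)$. Put $\ell_0=(h_0,1)'$, $\varrho=n^{-2/(4s+d)}$ and $t=\varrho^s/\ln n=n^{-a}/\ln n$. Let $\Phi$ be the standard normal CDF and $C_0$ a large constant.

*Step 2. Hypotheses.* Choose a smooth function $\Upsilon$ supported in $(-1,1)^d$ with $\sum_{k\in\mathbb Z^d}\Upsilon(v-k)^2=1$ for all $v$. Let

$$\zeta(z_1)=\sum_k\zeta_k\Upsilon(z_1/\varrho-k),$$

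with independent standard normal $\zeta_k$. Given $\zeta$, define $P_\zeta$ by

$$R=h_0(Z)+t\zeta(Z_1)+\sqrt{1-t^2}\,\epsilon,\qquad Y^*=C_0+\epsilon+(1+X)\Phi^{-1}(U).$$

Under every $P_\zeta$, $\beta(\tau)=\Phi^{-1}(\tau)$ and $\alpha(\tau)=0$. Define $P_0$ by

$$R=h_0(Z)+\epsilon,\qquad Y^*=C_0+\sqrt{1-t^2}\,\epsilon+\sqrt{(1+X)^2+t^2}\ \Phi^{-1}(U).$$

Write $\sqrt{(1+x)^2+t^2}=k_0+k_1x+k_2h_0(z)$ and substitute $h_0(Z)=R-\epsilon$. Then $P_0$ has the form (2.1), with

$$\beta(\tau)=k_1\Phi^{-1}(\tau),\qquad \alpha(\tau)=k_2\Phi^{-1}(\tau),\qquad m(e,\tau)=C_0+\sqrt{1-t^2}\,e+(k_0-k_2e)\Phi^{-1}(\tau).$$

In the first design,

$$k_1=\sqrt{4+t^2}-\sqrt{1+t^2}=1-t^2/4+O(t^4).$$

In the second,

$$k_2=\sqrt{4+t^2}-\tfrac12\big(\sqrt{1+t^2}+\sqrt{9+t^2}\big)=-t^2/12+O(t^4).$$

In each case the target under $P_0$ differs from its common value under the $P_\zeta$ by at least $ct^2$.

*Step 3. The assumptions.* Only polynomially many $\zeta_k$ matter. With probability tending to one they are all at most $C\sqrt{\ln n}$ in absolute value. On that event, $\|t\zeta\|_\infty=o(n^{-a})$, and the $s$-Hölder norm of $t\zeta$ is $O(t\varrho^{-s}\sqrt{\ln n})=o(1)$. Let $\mathcal P$ consist of these $P_\zeta$ and of $P_0$, for all large $n$.

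Assumption A6 holds with $T(r)=(r,r^2)'$. The conditional law of $Y^*$ is normal, with mean linear in $e$ and variance between two constants. This gives ID(i), ID(ii), A2 and A3. For large $C_0$, $q_\tau>1$ whenever $\epsilon\in\mathcal E$.

Given $\epsilon$, the covariance matrix of $S$ is that of $(X,h(Z))$, which is uniformly nonsingular. So the left side of ID(iii) is at least $c\|b\|^2$. By the triangle inequality it is also at least $c\|g\|_{L^2}^2-C\|b\|^2$. Together these bounds give ID(iii).

*Step 4. The hypotheses cannot be distinguished.* Condition on $Z_1,\dots,Z_n$, now denoting the $n$ observed values of $Z$. The vector of all pairs $(R_i,Y_i^*)$ is Gaussian both under $P_0^n$ and under the unrestricted mixture of the $P_\zeta^n$. The means agree. Both covariance matrices, $\Sigma_0$ and $\Sigma_1$, have diagonal blocks

$$\begin{pmatrix}1&\sqrt{1-t^2}\\ \sqrt{1-t^2}&1+(1+X_i)^2\end{pmatrix}.$$

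They differ only in $\operatorname{cov}(R_i,R_{i'})$ for $i\ne i'$. That difference is at most $t^2$ in absolute value. It vanishes unless the continuous instruments of the two observations are within $2\varrho$ in every coordinate.

Both matrices dominate the block diagonal covariance matrix under a fixed $P_\zeta^n$, whose eigenvalues are bounded below. Hence the sum of the two Kullback–Leibler divergences is

$$\tfrac12\operatorname{tr}\big[\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\big]\lesssim\|\Sigma_1-\Sigma_0\|_F^2.$$

Its expectation over the design is $O(t^4n^2\varrho^d)=O(\ln^{-4}n)$. By Pinsker's inequality the total variation distance tends to zero. This remains true after restricting the mixture to the event in Step 3.

An estimator with error less than half the separation identifies the correct hypothesis. The two error probabilities of any test sum to at least $1-o(1)$, so one of them is at least $1/2-o(1)$. ∎

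For Theorem 5, let $\Pi$ be the $L^2(P_Z)$ projection on the span of $\mathbf p$. Put $\nu_1=\sqrt{J_Z/n}$ and $\nu_2=J_Z^{-s/d}$, and abbreviate $T=T(R)$.

**Lemma A.5.** *Let Assumption A6 hold, and let $J_Z\asymp n^\upsilon$ with $0<\upsilon<1$.*

*(a) $\|\Pi\mu-\mu\|_\infty\lesssim\nu_2$ and $\|\hat\mu_l-\Pi\mu\|_\infty\prec\nu_1$.*

*(b) Let $\varphi(z)$ be a matrix function with two columns and $\|\varphi\|_\infty\le1$, independent of fold $l$. Then, uniformly in its number of rows,*

$$E[\varphi\,(\hat\mu_l-\Pi\mu)]=\mathbb E_{I_l}[(\Pi\varphi)(T-\mu)]+O_\prec\big((\nu_1+\nu_2)n^{-1/2}+\nu_1^{K+1}\big).$$

**Proof.** The recursion (4.1) does not depend on the choice of basis, so take $\mathbf p$ cellwise orthonormal in $L^2(P_Z)$. By A6(i), $\|\mathbf p(z)\|^2\lesssim J_Z$, and each cell has probability of order $1/J_Z$. Hence $\Pi$ is bounded in the uniform norm. Cellwise Taylor approximation then gives error $O(\nu_2)$ for any $s$-Hölder function.

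Let $\hat\Pi$ be the integral operator with respect to $P_Z$ that has the symmetric kernel $\mathbf p(z)'\hat Q^{-1}\mathbf p(z')$. The matrix $\hat Q$ is block diagonal with blocks of fixed size, so (T1) gives $\|\hat Q-I\|\prec\nu_1$. Thus $\hat\Pi-\Pi$ has norm $\prec\nu_1$ as an operator on bounded functions, including matrix-valued ones. Equation (4.1) reads

$$\mu^{(t)}-\Pi\mu=(\Pi-\hat\Pi)(\mu^{(t-1)}-\Pi\mu)+D_t,$$

where

$$D_t(z)=(\mathbb E_{\text{batch }t}-E)\big[\mathbf p(z)'\hat Q^{-1}\mathbf p(Z)(T-\mu^{(t-1)}(Z))\big].$$

Condition on the earlier batches and apply (T1) in each cell. This gives $\|D_t\|_\infty\prec\nu_1(1+\|\mu^{(t-1)}\|_\infty)$. By induction, $\|\mu^{(t)}-\Pi\mu\|_\infty\prec\nu_1$ for every $t\ge1$, which proves (a).

Unrolling the recursion gives

$$\mu^{(K+1)}-\Pi\mu=-(\Pi-\hat\Pi)^{K+1}\Pi\mu+\sum_{t=1}^{K+1}(\Pi-\hat\Pi)^{K+1-t}D_t.$$

The first term is $\prec\nu_1^{K+1}$. By symmetry of the kernels, the integral of $\varphi$ against the $t$th summand is

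$$(\mathbb E_{\text{batch }t}-E)\big[\{\hat\Pi(\Pi-\hat\Pi)^{K+1-t}\varphi\}(T-\mu^{(t-1)})\big].$$

For $t\le K$ this is $\prec\nu_1n^{-1/2}$ by (T1). For $t=K+1$, replacing $\hat\Pi$ by $\Pi$ and $\mu^{(K)}$ by $\mu$ costs $O_\prec((\nu_1+\nu_2)n^{-1/2})$. Each batch comes last in exactly one cyclic relabeling, so averaging proves (b). ∎

**Lemma A.6.** *Let $L$ be a symmetric $i$-linear map, $0\le i\le K$. For vectors $d_1,\dots,d_K$, write $\bar d_{\mathcal A}=|\mathcal A|^{-1}\sum_{l\in\mathcal A}d_l$. Then*

$$\sum_{\emptyset\ne\mathcal A\subset\{1,\dots,K\}}\kappa_{\mathcal A}\,L[\bar d_{\mathcal A},\dots,\bar d_{\mathcal A}]=\binom Ki^{-1}\sum_{|\mathcal B|=i}L[(d_l)_{l\in\mathcal B}].$$

*In particular, $\sum_{\mathcal A}\kappa_{\mathcal A}=1$.*

**Proof.** This is the classical polarization identity. The polynomial

$$y\mapsto\Big(\sum_ly_l\Big)^{K-i}L\Big[\sum_ly_ld_l,\dots,\sum_ly_ld_l\Big]$$

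is homogeneous of degree $K$. At the indicator vector of $\mathcal A$ it equals $|\mathcal A|^KL[\bar d_{\mathcal A},\dots,\bar d_{\mathcal A}]$. Summing with signs $(-1)^{K-|\mathcal A|}$ annihilates every monomial that omits a variable. What remains is the coefficient of $y_1\cdots y_K$, which is $(K-i)!\,i!\sum_{|\mathcal B|=i}L[(d_l)_{l\in\mathcal B}]$. Divide by $K!$. ∎

**Proof of Theorem 5.** Choose $a$ with $2\lambda<a<\min\{(1-\upsilon)/2,\upsilon s/d\}$, and put $\delta=n^{-a}$. Then (A.1) holds, and

$$\nu_1+\nu_2\lesssim n^{-c}\delta,\qquad \delta^{K+1}+\nu_2^2+\nu_2J^{-(K+1)}\lesssim n^{-1/2-c}. \tag{A.10}$$

Let $d_l=\hat\mu_l-\mu$. By Lemma A.5(a), every $d_l$ and every $H(\hat\mu_{\mathcal A})-\ell$ is uniformly at most $\delta$, outside an event whose probability is smaller than any power of $n$. We verify (A.5).

*Step 1. Reduction to products of independent errors.* Fix an evaluation fold $I_k$. By Lemma A.3(c) and $\sum\kappa_{\mathcal A}=1$, the centered part of its term in (4.2) equals $\mathbb E_{I_k}[w_\tau W(\tau-1\{U\le\tau\})]$ up to a negligible term.

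For the mean, expand $v\mapsto G(z,H(v);q_\theta,\tau)$ to order $K$ at $\mu(z)$, and apply Lemma A.6 to the $K$ other folds. Let $L_{i\tau}(z)$ be the $i$th derivative of this map at $\mu(z)$ when $\theta=\theta_J(\tau)$. By Lemma A.1, the mean is

$$E\,G(Z,\ell(Z);q_\theta,\tau)+\sum_{i=1}^K\frac1{i!}\binom Ki^{-1}\sum_{|\mathcal B|=i,\ k\notin\mathcal B}E\,L_{i\tau}[(d_l)_{l\in\mathcal B}]+O(\delta r+\delta^{K+1}).$$

The remainder is negligible, and the first term is given by (A.3). Each $L_{i\tau}$ is deterministic, bounded and Lipschitz in $\tau$. The bounds below therefore hold uniformly in $\tau$, by a grid argument.

*Step 2. Terms with $i\ge2$.* Replace the factors $d_l$ by $\Pi\mu-\mu$, one at a time. Each replacement changes the term by $E[\varphi(\hat\mu_l-\Pi\mu)]$, where $\varphi$ is independent of fold $l$ and $\|\varphi\|_\infty\lesssim\delta$. By Lemma A.5(b), (T1) and (A.10), this is $\prec\delta n^{-1/2}$. After all replacements the term is $O(\nu_2^2)$. So these terms are negligible.

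*Step 3. The linear term.* Let $\varphi_\tau(z)$ be the derivative of $v\mapsto G(z,H(v);q_\tau,\tau)$ at $\mu(z)$. When $q=q_\tau$, the expression in braces in (A.2) equals

$$F\big(q+m(e^\circ,\tau)-m(e,\tau)\,\big|\,z,e^\circ\big)-F(q|z,e^\circ).$$

It vanishes at $u=\ell(z)$, where its $u$-derivative is $A_1(1,e)/\sigma(z)$. Therefore

$$\varphi_\tau(Z)(T-\mu(Z))=\int_{\mathcal E}W(S_e,e)\Lambda_\tau(O,e)\,de,$$

with $\Lambda_\tau$ from (4.3).

For fixed $(e,\tau)$, both $q_\tau$ and $\partial_\tau q_\tau$ are affine in $(x,h,\sigma)$, and the latter is bounded below. Hence $\iota'\varphi_\tau(z)$ is a $C^\infty$ function of $(x,\mu(z))$, with derivatives bounded uniformly in $\iota$, $J$ and $\tau$. It is thus $s$-Hölder in $z$, and $\|\varphi_\tau-\Pi\varphi_\tau\|_\infty\lesssim\nu_2$. Lemma A.1 gives $\|L_{1\tau}-\varphi_\tau\|_\infty\lesssim J^{-(K+1)}$. By orthogonality,

$$E[L_{1\tau}(\Pi\mu-\mu)]=E[(L_{1\tau}-\Pi L_{1\tau})(\Pi\mu-\mu)]=O\big(\nu_2^2+\nu_2J^{-(K+1)}\big).$$

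Now apply Lemma A.5(b) to $L_{1\tau}$, and replace $\Pi L_{1\tau}$ by $\varphi_\tau$ in the resulting sample average. By (T1), the replacement costs $O_\prec((\nu_2+J^{-(K+1)})n^{-1/2})$. Up to negligible terms,

$$E[L_{1\tau}d_l]=\mathbb E_{I_l}[\varphi_\tau(Z)(T-\mu(Z))].$$

*Step 4. Conclusion.* Each $l\ne k$ receives weight $1/K$. Averaging over $k$ therefore gives the full-sample average, and (A.5) follows. The function (4.3) meets the conditions of Lemma A.4, which gives the conclusions of Theorem 2. The proof of Theorem 3 applies unchanged. All bounds depend on the distribution only through the constants in the assumptions, which gives the uniformity. ∎

**Proof of Corollary 1.** For any $s>0$, apply the estimator (4.1) to each half of the sample with $J_Z\asymp\sqrt n$. By Lemma A.5(a), the rate in Assumption A4 holds for every $0<a<\min\{1/4,s/(2d)\}$. Examples 1 and 2 give Assumption A5 for every $K$, so Theorem 2 applies. Under normal errors, use Theorem 5 with $K$ large when $s>d/4$, and Theorem 4 when $s<d/4$. ∎
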